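\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\allowdisplaybreaks

\begin{document}

\title{Generalizing conditional average treatment effects under selection on the effect modifiers: minimax rates and a limit to double robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Selection into a trial on effect modifiers $V$ does not distort the conditional average treatment effect (CATE) given $V$. Existing guarantees for generalizing the CATE nevertheless charge for errors in modeling that selection. We determine how much of this charge can be avoided. Consider a trial nested in a cohort of size $n$, with bounded outcomes, known treatment probabilities and participation probabilities of order $m/n$. The CATE is $s$-smooth in $V\in\mathbb R^d$, and the cohort's covariate distribution is $\beta$-smooth in $V$. Fitted participation and effect models have errors at most $a,b\le1$ at every value of $V$. The errors fall to $a_0,b_0$ once functions of $V$ are removed. The minimax error at an interior point with positive density is then of order
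\[
m^{-s/(2s+d)}+a_0b_0+\min\Big\{a_0,\ ab,\ \big(a^{d/\beta}/(mn)\big)^{1/(2+d/s+d/\beta)}\Big\}.
\]
The lower bound requires that $b$ be at least the first term, and that the fitted effect be compatible with a smooth CATE and vary with a second covariate. We also find the exact cost of being doubly robust when the participation model need only be correct up to a function of $V$. For a twice differentiable CATE of one modifier and $m=n$, there is no cost in rate if and only if $\beta\ge2/5$. Without smoothness of the covariate distribution, no estimator is uniformly consistent over the two models, although each alone permits the oracle rate.
\end{abstract}

\section{Introduction}
Randomized trials are often used to describe how a treatment effect varies with a few baseline characteristics $V$. This variation is summarized by the conditional average treatment effect (CATE). The CATE among participants may differ from the CATE among all trial-eligible individuals if other effect modifiers $W$ are distributed differently in the two groups \citep{seamans}. When the trial is nested in a cohort, the cohort's covariates can be used to correct the difference \citep{dahabreh,robertson}.

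\citet{wen} make this correction by local linear regression of a pseudo-outcome, building on \citet{kennedy23} and \citet{cns}. Their estimator behaves like an oracle if the product of the errors in the participation and outcome models is small enough. \citet{rodriguez} obtain product bounds for more general second-stage learners. For average effects, the product cannot be improved when only the sizes of the two errors are known \citep{bkw,jin}. Refinements impose smoothness on auxiliary regressions \citep{bonvini} or separate approximation error from stochastic error \citep{gu,hu}.

These results do not use a distinction that \citet{wen} emphasize, between the variables that define the CATE and the variables that only serve for adjustment. Multiplying the participation probability by a function of $V$ changes nothing within levels of $V$. For example, recruiters may favor certain values of ejection fraction without distorting the effect given ejection fraction. The product bound still counts a failure to model this preference as an error. One might expect that such errors can be discarded, leaving only the product of the errors within levels of $V$.

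In this article, we show that this expectation is false in general, and we find the term that must be added. We assume bounded outcomes, known treatment probabilities and participation probabilities of a common order. Our lower bounds also assume that the fitted effect is compatible with a smooth CATE and varies with $W$.

Theorem~\ref{thm:minimax} gives the minimax rate as a function of the trial size, the cohort size and four nuisance errors, provided that the allowed error in the effect model is at least the oracle rate. The rate can be polynomially faster than the product bound. In part of the range we attain it with an estimator that exchanges adjustment variables between individuals who have nearly the same $V$. Theorem~\ref{thm:dr} gives the exact cost of combining double robustness with robustness to selection on $V$, and hence the cohort size at which the cost disappears. Theorem~\ref{thm:oracle} shows that, under smoothness and local stability conditions, the exchange estimator is equivalent to the oracle of \citet{wen} when their product condition holds only within levels of $V$.

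Several tools come from earlier work. Weights that are free up to a function of $V$ are familiar from marginal structural models \citep{rhb}. The exchange estimator uses density weighting and pairwise differences \citep{pss,honore}, and is related to second-order influence functions \citep{robins08}. The lower bounds use random perturbations in the manner of \citet{ritov} and \citet{robins09}. When $m=n$ and $a=1$, the last exponent in our rate is that of \citet{kbrw} for the CATE given all covariates, with nuisance smoothness indices $0$ and $\beta$. \citet{hou} study that problem under uniform and rough designs. Those two papers concern unknown treatment probabilities. Here the treatment probabilities are known, and the difficulty comes from averaging over $W$.

\section{Notation and setup}
We observe $n\ge4$ independent copies of $O=(X,S,SA,SY)$. Here $S$ indicates trial participation, $A\in\{0,1\}$ is the treatment and $Y\in[0,1]$ is the outcome. The covariates are $X=(V,W)$. The vector $V\in[-1/2,1/2]^d$ has density $f$, and $W$ takes values in any standard Borel space. Write
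\[
p(X)=P(S=1\mid X),\quad e(X)=P(A=1\mid X,S=1),\quad \gamma_j(X)=E(Y\mid X,S=1,A=j),
\]
and $\tau=\gamma_1-\gamma_0$. The function $e$ is known. For a function $g$ of $X$, let $\bar g(v)=E\{g(X)\mid V=v\}$, computed with a fixed version of the conditional law.

The analyst has fitted functions $\hat p,\hat\gamma_0,\hat\gamma_1$, defined for all $(v,w)$, and $\hat\tau=\hat\gamma_1-\hat\gamma_0$. We treat them as fixed, as they are after conditioning on an independent training sample. They need not be smooth. Their errors are described by
\[
r=p/\hat p,\qquad u=\tau-\hat\tau .
\]
Fix $M>2$ and $1\le m\le n$. Throughout, $e,\hat\gamma_0,\hat\gamma_1$ take values in $[1/M,1-1/M]$, and
\[
\frac{m}{Mn}\le\hat p\le\min\Big\{\frac{Mm}{n},\,1-\frac1M\Big\}.
\]

Let $\cH^s(M)$ be the ball of radius $M$ in the usual H\"older norm of order $s$, which involves derivatives up to order $\lceil s\rceil-1$. Fix $s>0$ and $\beta\ge0$. The model $\cM$ consists of the laws that satisfy the following conditions.

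\begin{assumption}[Model]\label{ass:model}~
\begin{enumerate}[label=\Roman*.]
\item $f$ and $r$ take values in $[1/M,M]$.
\item $\theta=\bar\tau$ belongs to $\cH^s(M)$.
\item If $\beta>0$, then $v\mapsto f(v)E\{g(W)\mid V=v\}$ belongs to $\cH^\beta(M)$ for every measurable $g$ with $|g|\le1$. If $\beta=0$, no such condition is imposed.
\end{enumerate}
\end{assumption}

By condition I, the expected trial size is of order $m$. Condition III describes how quickly the composition of the cohort changes with $V$. It does not involve participation or outcomes. The main setting of \citet{wen} corresponds to $m=n$, $d=1$ and $s=2$, and they do not assume smoothness of the law of $W$ given $V$.

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,s,\beta,M$ and the kernels introduced below.

\section{Generalizing conditional average treatment effects}
Assume consistency, together with exchangeability given $X$ and positivity for both treatment and participation \citep{dahabreh}. Then $\theta(v)=E(Y^1-Y^0\mid V=v)$ is the CATE among all trial-eligible individuals. We estimate it at $v=0$, and write
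\[
\cR(\mathcal P)=\inf_{\hat\theta}\sup_{P\in\mathcal P}E_P|\hat\theta-\theta(0)|,
\qquad \varepsilon_m=m^{-s/(2s+d)} .
\]
The infimum is over all estimators, which may use the fitted functions and know $\mathcal P$. We call $\varepsilon_m$ the oracle rate.

For $q\in[2,\infty]$, let $\|g\|_q$ be the $L_q(P)$ norm of $\{E(g^2\mid V)\}^{1/2}$. The choice $q=2$ gives the mean-square norm used by \citet{wen}. The choice $q=\infty$ controls the mean-square error at almost every value of $V$. For $0\le a_0\le a$ and $0\le b_0\le b$, let $\cM(a,a_0,b,b_0)$ be the set of laws in $\cM$ with
\[
\|r-1\|_q\le a,\qquad \|r-\bar r\|_q\le a_0,\qquad \|u\|_q\le b,\qquad \|u-\bar u\|_q\le b_0 .
\]
Thus $a$ and $b$ bound the total errors, while $a_0$ and $b_0$ bound the errors within levels of $V$. We have $a_0=0$ when $\hat p$ is correct up to a factor that depends on $V$, and $b_0=0$ when $\hat\tau$ is correct up to an added function of $V$.

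\section{Estimating functions for the conditional average treatment effects}
Let $\hat\mu=(1-e)\hat\gamma_1+e\hat\gamma_0$, and define
\[
R=\frac{S}{\hat p(X)},\qquad D=S\,\frac{A-e(X)}{e(X)\{1-e(X)\}}\{Y-\hat\mu(X)\}.
\]
Randomization gives $E(D\mid X,S=1)=\tau(X)$, however inaccurate $\hat\mu$ may be. Since $E(R\mid X)=r(X)$, every bounded function $g$ satisfies
\begin{equation}\label{eq:identity}
E\big[R\{D-\theta(V)\}+(1-R)g(X)\,\big|\,V\big]=\Cov(r,\tau-g\mid V)+(1-\bar r)\bar g .
\end{equation}
Three choices of $g$ matter. Write $t(v)=E\{\hat\tau(X)\mid V=v\}$.
\begin{enumerate}
\item The choice $g=0$ gives a weighted analysis of the trial alone. Its bias is $\Cov(r,\tau\mid V)$. This vanishes when $r$ depends only on $V$, but it is of first order in $a_0$.
\item The choice $g=\hat\tau-\theta$ gives $R(D-\hat\tau)+\hat\tau-\theta$, the estimated conditional influence function of \citet{wen}. Its bias is $\Cov(r,u\mid V)+(\bar r-1)\bar u$. This is of second order, but need not vanish when $a_0=b_0=0$.
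\item The choice $g=\hat\tau-t$ has bias $\Cov(r,u\mid V)$ and so has both advantages. It is infeasible because $t$ is unknown.
\end{enumerate}
We approximate the third choice by replacing $t(V_i)$ with $\hat\tau(V_i,W_j)$, where $j$ is a cohort member with $V_j$ close to $V_i$. The first argument of $\hat\tau$ stays at $V_i$, so no smoothness of the fitted function is needed.

\section{Minimax estimation of the conditional average treatment effects}
Let $K$ be a bounded probability density supported in $[-1,1]^d$ and bounded away from zero near the origin. When $\beta>0$, let $J$ be a bounded kernel supported in $[-1,1]^d$, with integral one and with vanishing moments of orders $1,\ldots,\lceil\beta\rceil-1$. Put $K_h=h^{-d}K(\cdot/h)$ and $J_\ell=\ell^{-d}J(\cdot/\ell)$. Let $z(v)$ list the monomials in $v/h$ of degree less than $s$, starting with $1$, and write $z_i=z(V_i)$.

The trial-only estimator $\hat\theta_T$, the conditional influence function estimator $\hat\theta_C$ and the exchange estimator $\hat\theta_E$ are defined by the equations
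\begin{align*}
T:\quad&\frac1n\sum_iK_h(V_i)z_i\,R_i(D_i-z_i^\top\vartheta)=0,\\
C:\quad&\frac1n\sum_iK_h(V_i)z_i\big[R_i\{D_i-\hat\tau(X_i)\}+\hat\tau(X_i)-z_i^\top\vartheta\big]=0,\\
E:\quad&\frac1{n(n-1)}\sum_{i\ne j}K_h(V_i)z_i\,J_\ell(V_j-V_i)\\
&\qquad\times\big[R_i(D_i-z_i^\top\vartheta)+(1-R_i)\{\hat\tau(V_i,W_i)-\hat\tau(V_i,W_j)\}\big]=0 .
\end{align*}
Each estimator is the first coordinate of the solution $\vartheta$, truncated to $[-1,1]$. It is set to zero if the linear system is singular. For $s=2$, $\hat\theta_C$ is the estimator of \citet{wen}, apart from truncation and cross-fitting.

\subsection{Upper and lower bounds}
An error of size $x$ may concentrate in the window around zero. Its effective size there is
\[
[x]_h=\min\{1,\,xh^{-d/q}\}.
\]

\begin{theorem}\label{thm:upper}
There is a constant $\ell_0\in(0,1/4]$ such that, for $0<h\le1/4$, $0<\ell\le\ell_0$ and every law in $\cM(a,a_0,b,b_0)$,
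\begin{align*}
E|\hat\theta_T-\theta(0)|&\lesssim h^s+(mh^d)^{-1/2}+[a_0]_h,\\
E|\hat\theta_C-\theta(0)|&\lesssim h^s+(mh^d)^{-1/2}+[a]_h[b]_h,\\
E|\hat\theta_E-\theta(0)|&\lesssim h^s+(mh^d)^{-1/2}+[a_0]_h[b_0]_h+[a]_h\ell^\beta+(mnh^d\ell^d)^{-1/2}.
\end{align*}
The last bound requires $\beta>0$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. To show that the best of these bounds is optimal, we impose one condition on the fitted effect.

\begin{assumption}[A second effect modifier]\label{ass:second}
There are a probability law $Q$ for $W$ and a function $\phi$ with values in $\{-1,1\}$ and $\int\phi\,dQ=0$ such that the functions
\[
t_0(v)=\int\hat\tau(v,w)\,Q(dw),\qquad k(v)=\int\hat\tau(v,w)\phi(w)\,Q(dw)
\]
satisfy $t_0\in\cH^s(M/2)$ and $|k|\ge1/M$.
\end{assumption}

The condition on $t_0$ makes $\hat\tau$ compatible with a smooth CATE. The condition on $k$ says that $\hat\tau$ varies with $W$. One binary covariate is enough: take $W\in\{-1,1\}$, $\hat\gamma_0=1/2$, $\hat\gamma_1=1/2+W/4$ and $M\ge4$. If $\hat\tau$ does not vary with $W$, the bias of the trial-only estimating function is already $\Cov(r,u\mid V)$.

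\begin{theorem}\label{thm:minimax}
Suppose that Assumption~\ref{ass:second} holds and that $b\ge\varepsilon_m$. For every $q\in[2,\infty]$ and $\beta\ge0$,
\[
\cR\{\cM(a,a_0,b,b_0)\}\asymp\inf_{0<h\le1/4}\big\{h^s+(mh^d)^{-1/2}+\Delta(h)\big\},
\]
where
\[
\Delta(h)=[a_0]_h[b_0]_h+\min\big\{[a_0]_h,\ [a]_h[b]_h,\ \rho(h)\big\},\qquad
\rho(h)=[a]_h^{\frac d{2\beta+d}}(mnh^d)^{-\frac\beta{2\beta+d}} .
\]
In particular, if $q=\infty$ and $a,b\le1$, then, with $\nu=d/s+d/\beta$,
\begin{equation}\label{eq:rate}
\cR\{\cM(a,a_0,b,b_0)\}\asymp\varepsilon_m+a_0b_0+\min\bigg\{a_0,\ ab,\ \Big(\frac{a^{d/\beta}}{mn}\Big)^{1/(2+\nu)}\bigg\}.
\end{equation}
The third entry of the minimum in \eqref{eq:rate} is omitted when $\beta=0$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The lower bound holds at every choice of fitted functions satisfying our conditions, and it uses only binary outcomes and uniformly distributed $V$.

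When $a_0=a$ and $b_0=b$, formula \eqref{eq:rate} reduces to the familiar $\varepsilon_m+ab$. Suppose instead that selection on $V$ is unmodeled, so that $a=1$, and that $\beta=0$. The rate is then
\[
\varepsilon_m+\min\{a_0,b\}.
\]
In this case no estimator has a second-order remainder, even if $b_0=0$ and the cohort is arbitrarily large.

In the mean-square norm, the theorem gives a necessary and sufficient replacement for the product condition of \citet{wen}, as far as the rate is concerned. At $h\asymp n^{-1/5}$, their Assumption 1.III asks for errors that are $o(n^{-1/10})$ and whose product is $o(n^{-3/5})$.

\begin{corollary}\label{cor:wen}
Let $m=n$, $d=1$ and $s=q=2$. Suppose that Assumption~\ref{ass:second} holds, $a\le n^{-1/10}$ and $n^{-2/5}\le b\le n^{-1/10}$. The minimax risk is $O(n^{-2/5})$ if and only if
\[
n^{3/5}a_0b_0=O(1)\qquad\text{and}\qquad\min\big\{n^{1/2}a_0,\ n^{3/5}ab,\ n^{1/2-\beta}a\big\}=O(1).
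\]
The second condition always holds when $\beta\ge2/5$.
\end{corollary}

\subsection{The cost of double robustness}
The choice among the three estimators depends on the error bounds. Double robustness is meant to spare the analyst from knowing which model is accurate. Consider
\[
\cM_1=\{P\in\cM:r=\bar r\},\quad \cM_2=\{P\in\cM:u=0\},\quad \cM_3=\{P\in\cM:u=\bar u\}.
\]
In $\cM_1$ the participation model is correct up to a function of $V$. In $\cM_2$ the effect model is correct, and in $\cM_3$ it is correct up to a function of $V$. By Theorem~\ref{thm:upper}, $\hat\theta_T$ attains the oracle rate on $\cM_1$ and $\hat\theta_C$ attains it on $\cM_2$, for every $\beta\ge0$.

\begin{theorem}\label{thm:dr}
Suppose that Assumption~\ref{ass:second} holds. If $\beta=0$, then $\cR(\cM_1\cup\cM_2)\ge c>0$ for all $m$ and $n$. If $\beta>0$ and $\nu=d/s+d/\beta$, then
\begin{align}
\cR(\cM_1\cup\cM_2)&\asymp\varepsilon_m+\min\big\{(mn)^{-1/(2+\nu)},\ n^{-2/(4+\nu)}\big\},\label{eq:dr12}\\
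\cR(\cM_1\cup\cM_3)&\asymp\varepsilon_m+(mn)^{-1/(2+\nu)} .\label{eq:dr13}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:dr}. When $m=n$, either union permits the oracle rate if and only if $\beta\ge ds/(2s+d)$. Below this threshold, no single estimator has the oracle rate on both $\cM_1$ and $\cM_2$.

The second entry of the minimum in \eqref{eq:dr12} reflects a further use of a large cohort. Under $\cM_2$, the function $t$ equals $\theta$ and must be smooth. Evidence that $t$ is rough therefore counts against the effect model, and it can be obtained from covariates alone.

\subsection{Asymptotic properties}
Let $\mu=(1-e)\gamma_1+e\gamma_0$, and let $D^o$ be $D$ with $\mu$ in place of $\hat\mu$. Let $\tilde\theta$ be the local polynomial regression, at zero, of
\[
\xi=S\{D^o-\tau(X)\}/p(X)+\tau(X)
\]
on $V$, with the same $K$, $h$ and $z$. For $s=2$, this is the oracle of \citet{wen}.

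\begin{theorem}\label{thm:oracle}
Let $m=n$ and $\beta>0$. Let $P$ be a fixed law that belongs to $\cM$ for each $n$; the fitted functions may change with $n$. Suppose that $K$ is continuous, $|\theta(0)|<1$, and $\tau(\cdot,w)$ is continuous at zero for every $w$. Assume further that
\begin{enumerate}[label=\Roman*.]
\item $nh^{2s+d}=O(1)$, $\ell/h\to0$, $n\ell^d\to\infty$ and $nh^d\ell^{2\beta}\to0$;
\item $\|u-\bar u\|_2=o(h^{d/2})$ and $\sqrt n\,\|r-\bar r\|_2\|u-\bar u\|_2=o(h^{d/2})$;
\item $E[K_h(V)\{(r-c_n)^2+(\hat\mu-\mu)^2\}]\to0$ for some constants $c_n\in[1/M,M]$.
\end{enumerate}
Then $\sqrt{nh^d}\,(\hat\theta_E-\tilde\theta)\to0$ in probability.
\end{theorem}

The proof is in Appendix~\ref{app:oracle}. The exchange estimator thus inherits any normal limit of the oracle. Neither $\hat p$ nor $\hat\tau$ has to be consistent, because $c_n$ need not tend to one and $\bar u$ need not tend to zero. For $d=1$, $s=2$ and $h\asymp n^{-1/5}$, a suitable $\ell$ exists whenever $\beta>2/5$.

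\section{Examples}
Table~\ref{tab:rates} evaluates \eqref{eq:rate} for one effect modifier. In the first row the product bound is optimal. In the second, the trial-only estimator improves on it. The last three rows have the same nuisance errors, with $a_0b_0$ equal to the oracle rate. Whether that rate can be reached depends on the smoothness and the size of the cohort.

\begin{table}[ht]
\centering\small
\begin{tabular}{ccccccccc}
\toprule
$a$&$a_0$&$b$&$b_0$&$\beta$&$n$&$ab$&Minimax rate&Estimator\\
\midrule
$m^{-1/10}$&$m^{-1/10}$&$m^{-1/5}$&$m^{-1/5}$&$0$&any&$m^{-3/10}$&$m^{-3/10}$&$C$\\
$1$&$m^{-3/10}$&$m^{-1/10}$&$m^{-1/10}$&$0$&any&$m^{-1/10}$&$m^{-3/10}$&$T$\\
$m^{-1/10}$&$m^{-1/5}$&$m^{-1/10}$&$m^{-1/5}$&$0$&any&$m^{-1/5}$&$m^{-1/5}$&$T$ or $C$\\
$m^{-1/10}$&$m^{-1/5}$&$m^{-1/10}$&$m^{-1/5}$&$1/5$&$m$&$m^{-1/5}$&$m^{-1/3}$&$E$\\
$m^{-1/10}$&$m^{-1/5}$&$m^{-1/10}$&$m^{-1/5}$&$1/5$&$m^{3/2}$&$m^{-1/5}$&$m^{-2/5}$&$E$\\
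\bottomrule
\end{tabular}
\caption{Rates from Theorem~\ref{thm:minimax} for $d=1$, $s=2$ and $q=\infty$, under Assumption~\ref{ass:second}. The oracle rate is $m^{-2/5}$.}\label{tab:rates}
\end{table}

For $d=1$, $s=2$ and $\beta>0$, Theorem~\ref{thm:dr} shows that the oracle rate is attainable on $\cM_1\cup\cM_2$ if and only if
\[
n\gtrsim\min\big\{m^{2/(5\beta)},\ m^{9/10+1/(5\beta)}\big\}.
\]

\section{Discussion}
Selection on the effect modifiers is irrelevant for identification, but it can limit estimation. In our lower bounds, recruitment and the composition of the cohort fluctuate together over short ranges of $V$. Unless enough pairs of individuals have nearly equal $V$, this pattern cannot be distinguished from selection on $W$. The two explanations call for different corrections. A larger cohort supplies more such pairs, so it improves robustness even though it leaves the oracle rate unchanged.

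The results concern worst-case error at an interior point, with fixed fitted functions. The optimal tuning uses $s$, $\beta$, $M$ and, in Theorem~\ref{thm:minimax}, the error bounds. We have not studied data-driven tuning or finite-sample performance. Participation probabilities of widely differing orders and unknown treatment probabilities also lie outside our model.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Write $\pi=m/n$, and call $[-h,h]^d$ the window. Let $\vartheta^*$ be the scaled Taylor coefficients of $\theta$ at zero. Then $\vartheta_1^*=\theta(0)$ and $|\theta-z^\top\vartheta^*|\le Ch^s$ on the window.

When $\beta>0$, define, for $v$ in the window,
\[
f_\ell(v)=E\{J_\ell(V-v)\},\qquad t_\ell(v)=E\{J_\ell(V-v)\hat\tau(v,W)\}.
\]
Fix $v$ and apply Assumption~\ref{ass:model}.III with $g=1$ and with $g=\hat\tau(v,\cdot)$. Taylor's theorem and the moment conditions on $J$ give
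\begin{equation}\label{eq:approx}
|f_\ell(v)-f(v)|+|t_\ell(v)-f(v)t(v)|\le C\ell^\beta .
\end{equation}
Choose $\ell_0$ so that $f_\ell\ge1/(2M)$ for $\ell\le\ell_0$.

\paragraph{Reduction to the estimating equation.}
Each equation has the form $\hat\Psi-\hat\Omega(\vartheta-\vartheta^*)=0$, where $\hat\Psi$ is its left side at $\vartheta^*$. The matrix $\Omega=E\hat\Omega$ equals $E(K_hzz^\top\omega)$, with $\omega=\bar r$, $1$ and $\bar rf_\ell$ in the three cases. Since $\omega$ and $f$ are bounded below, the least eigenvalue of $\Omega$ is at least a constant $c>0$.

If $\|\hat\Omega-\Omega\|\le c/2$, the solution is within $2|\hat\Psi|/c$ of $\vartheta^*$. Otherwise the error of the truncated estimator is at most $2\le4\|\hat\Omega-\Omega\|/c$. Hence, for every sample,
\begin{equation}\label{eq:path}
|\hat\theta-\theta(0)|\le C\big(|E\hat\Psi|+|\hat\Psi-E\hat\Psi|+\|\hat\Omega-\Omega\|\big).
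\end{equation}

\paragraph{Bias.}
For $|g|\le C$, H\"older's inequality gives
\begin{equation}\label{eq:local}
E(K_hg^2)\le C\,[\|g\|_q]_h^2 .
\end{equation}
We have $E\hat\Psi=E[K_hz\{\omega(\theta-z^\top\vartheta^*)+\eta\}]$, where \eqref{eq:identity} gives
\[
\eta_T=\Cov(r,\tau\mid V),\qquad \eta_C=E\{(r-1)u\mid V\}.
\]
For the exchange estimator, first average over individual $j$, and then apply \eqref{eq:identity} with $g=\hat\tau-t_\ell/f_\ell$. This yields
\begin{equation}\label{eq:biasE}
\eta_E=f_\ell\Cov(r,u\mid V)+(1-\bar r)(f_\ell t-t_\ell).
\end{equation}
By \eqref{eq:approx}, \eqref{eq:local} and the Cauchy--Schwarz inequality, $E(K_h|\eta|)$ is at most a constant times $[a_0]_h$, $[a]_h[b]_h$ and $[a_0]_h[b_0]_h+[a]_h\ell^\beta$, respectively.

\paragraph{Variance.}
We have $|D|\le M$, $E(R\mid X)\le M$ and $E(R^2\mid X)\le M^2/\pi$. For $T$ and $C$, the summands of $\hat\Psi$ and $\hat\Omega$ are bounded by $CK_h(V)(1+R)$. Each entry therefore has variance at most $C/(n\pi h^d)=C/(mh^d)$.

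For an average of $\psi(O_i,O_j)$ over ordered pairs, Hoeffding's decomposition bounds the variance by a constant times
\begin{equation}\label{eq:hoeffding}
n^{-1}E|E(\psi\mid O_1)|^2+n^{-1}E|E(\psi\mid O_2)|^2+n^{-2}E|\psi|^2 .
\end{equation}
For the exchange estimator, $|\psi|\le CK_h(V_1)|J_\ell(V_2-V_1)|(1+R_1)$. Thus $|E(\psi\mid O_1)|\le CK_h(V_1)(1+R_1)$ and $|E(\psi\mid O_2)|\le C\int K_h(v)|J_\ell(V_2-v)|\,dv$. The three expectations in \eqref{eq:hoeffding} are at most $C/(\pi h^d)$, $C/h^d$ and $C/(\pi h^d\ell^d)$, the second by Young's inequality. The variance is therefore at most $C/(mh^d)+C/(mnh^d\ell^d)$. Taking expectations in \eqref{eq:path} completes the proof. \qed

\section{Proofs of Theorem~\ref{thm:minimax} and Corollary~\ref{cor:wen}}\label{app:lower}
For the upper bound, use the best of the three estimators, with
\[
\ell=\min\big\{\ell_0,\ ([a]_h^2mnh^d)^{-1/(2\beta+d)}\big\}.
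\]
The last two terms in the bound for $\hat\theta_E$ are then at most $C\{\rho(h)+(mh^d)^{-1/2}\}$. When $\beta=0$ we have $\rho(h)=[a]_h\ge[a_0]_h$, so $\hat\theta_E$ is not needed.

For the lower bound we use Le Cam's method \citep[Chapter 2]{tsybakov}. Write $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Suppose that $\theta(0)$ is constant under each of two priors, that the two values differ by $\epsilon$, and that the mixture laws of the sample satisfy $d_H^2\le1/4$. Their total variation distance is then at most $1/2$, and the minimax risk is at least $\epsilon/4$.

\subsection{A comparison lemma}
Let $P^0$ be the law under which $V$ is uniform, $W\sim Q$ is independent of $V$, $p=\hat p$, and $Y$ is Bernoulli with mean $\hat\gamma_A$. We perturb $P^0$ as follows. The law of $V$ stays uniform, and $W$ has conditional density $F(v,w)$ with respect to $Q$. We set $p=r\hat p$, $\gamma_0=\hat\gamma_0$ and $\gamma_1=\hat\gamma_1+u$. Each such law is compatible with the identification conditions, since potential outcomes can be drawn independently of $(S,A)$ given $X$.

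With $G=Fr$ and $H=Fru$, the likelihood ratio of one observation with respect to $P^0$ is
\begin{equation}\label{eq:lr}
L=(1-S)\Big\{F+\frac{\hat p}{1-\hat p}(F-G)\Big\}+S\Big\{G+H\,\frac{A(Y-\hat\gamma_1)}{\hat\gamma_1(1-\hat\gamma_1)}\Big\}.
\end{equation}
It is linear in $(F,G,H)$, and $\hat p/(1-\hat p)\le M^2\pi$. If $F-1$, $r-1$ and $u$ are bounded by a small enough constant, the law is well defined, Assumption~\ref{ass:model}.I holds, and $L\ge1/2$.

Fix infinitely differentiable functions $B$ and $\chi$, supported in $[-1,1]^d$, with $0\le B\le B(0)=1$ and $\sum_{j\in\mathbb Z^d}\chi(\cdot-j)^2=1$. Such a $\chi$ is obtained by normalizing a bump that is positive on $[-1/2,1/2]^d$. For $0<\ell\le h\le1/4$ and independent uniform signs $\lambda_j$, put
\[
\zeta(v)=B(v/h)\sum_{j\in\mathbb Z^d}\lambda_j\chi(v/\ell-j),\qquad \sigma(v)=B(v/h)^2 .
\]
Write $E_\lambda$ for expectation over the signs. Then
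\begin{equation}\label{eq:field}
E_\lambda\zeta=E_\lambda\zeta^3=0,\quad E_\lambda\zeta^2=\sigma,\quad|\zeta|\le C,\quad
\sigma\in\cH^s(Ch^{-s}),
\end{equation}
and $\zeta\in\cH^\beta(C\ell^{-\beta})$ when $\beta>0$.

\begin{lemma}\label{lem:compare}
Let $L,L'\ge1/2$ be likelihood ratios of the form \eqref{eq:lr}. Suppose that they equal one when $V$ is outside the window, and depend on the signs only through $\zeta(V)$. Put $\Lambda_N=E_\lambda\prod_{i=1}^NL(O_i)$, and define $\Lambda_N'$ similarly. Suppose that $\Lambda_1=\Lambda_1'$ and that, for all $N\ge2$,
\[
|\Lambda_N-\Lambda_N'|\le C_0^N\Big\{\epsilon_1\Big(\pi+\sum_{i=1}^NS_i\Big)+\epsilon_2\Big\}.
\]
There are $c_1\in(0,1/4]$ and $C$, depending only on $C_0,d,M$, such that the two mixture laws of the sample satisfy
\[
d_H^2\le Ch^d\ell^d(mn\epsilon_1^2+n^2\epsilon_2^2)\qquad\text{whenever } n\ell^d\le c_1 .
\]
\end{lemma}

\begin{proof}
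Under both mixtures, $V_1,\ldots,V_n$ are uniform and independent of the signs. Condition on them. Join two individuals in the window if $\|V_i-V_j\|_\infty\le2\ell$. Different connected components involve disjoint sets of signs, so their data are independent under either mixture. Isolated individuals, and individuals outside the window, have the same law under both.

Under $P^0$, the conditional second moment of $\pi+\sum_{i\le N}S_i$ is at most $CN^2\pi$. Since $\Lambda_N\ge2^{-N}$, the squared Hellinger distance for a component of size $N$ is at most
\[
2^NE_{P^0}\{(\Lambda_N-\Lambda_N')^2\mid V_1,\ldots,V_N\}\le C^N(\pi\epsilon_1^2+\epsilon_2^2).
\]
Every component contains a spanning tree. By Cayley's formula, the expected number of components of size $N\ge2$ is at most
\[
\binom nNN^{N-2}(2h)^d(4\ell)^{d(N-1)}\le C^Nnh^d(n\ell^d)^{N-1}.
\]
Squared Hellinger distance is subadditive over products. Averaging over the $V_i$ gives
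\[
d_H^2\le(\pi\epsilon_1^2+\epsilon_2^2)\,nh^d\sum_{N\ge2}C^N(n\ell^d)^{N-1}.
\]
For small $c_1$, the series is at most twice its first term.
\end{proof}

\subsection{Two families of laws}
Let $\kappa$ and $\delta$ be small real numbers.

\emph{Family I} varies recruitment and cohort composition together:
\[
F=1+\delta\zeta\phi,\qquad r=1+\frac{\kappa\zeta}k-\frac{\kappa\delta\sigma\phi}{kF},\qquad u=-\delta k\zeta+\kappa\delta\sigma .
\]
Integration with respect to $F\,dQ$ gives
\begin{equation}\label{eq:famI}
\theta=t_0+\kappa\delta\sigma,\qquad\bar r=1+\kappa\zeta/k,\qquad|r-\bar r|\le C|\kappa\delta|,\qquad u=\bar u .
\end{equation}
Moreover, $G=1+\zeta(\delta\phi+\kappa/k)+\kappa\delta(\zeta^2-\sigma)\phi/k$. By \eqref{eq:field}, $E_\lambda F=E_\lambda G=1$ and
\[
E_\lambda H=\kappa\delta\sigma-\delta k\sigma(\delta\phi+\kappa/k)=-\delta^2k\sigma\phi .
\]

\emph{Family II} is a localized form of the usual product construction \citep{bkw,jin}:
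\[
F=1,\qquad r=1+\kappa\zeta\phi,\qquad u=\delta\zeta\phi-\kappa\delta\sigma .
\]
Here $\theta=t_0-\kappa\delta\sigma$, $E_\lambda F=E_\lambda G=1$ and $E_\lambda H=0$.

In each family we compare $(\kappa,\delta)$ with $(-\kappa,\delta)$, where $\kappa,\delta>0$. The values of $\theta(0)$ differ by $2\kappa\delta$. The means of $F$, $G$ and $H$ do not depend on $\kappa$, so $\Lambda_1=\Lambda_1'$.

When $\delta=0$, the law depends on $\kappa$ and the signs only through $\kappa\zeta$. Reversing all signs shows that $\Lambda_N(\kappa,0)=\Lambda_N(-\kappa,0)$. Therefore
\[
\Lambda_N(\kappa,\delta)-\Lambda_N(-\kappa,\delta)=\int_0^\delta\!\!\int_{-\kappa}^\kappa\partial_1\partial_2\Lambda_N(x,y)\,dx\,dy .
\]
Each $L(O_i)$ is a polynomial in $(\kappa,\delta)$ of bounded degree with bounded coefficients. Since $F$ does not involve $\kappa$, formula \eqref{eq:lr} gives $|\partial_\kappa L(O_i)|+|\partial_\kappa\partial_\delta L(O_i)|\le C(S_i+\pi)$. By the product rule, the integrand is at most $C^N(\pi+\sum_iS_i)$ in absolute value. Lemma~\ref{lem:compare} applies with $\epsilon_1=\kappa\delta$ and $\epsilon_2=0$, and gives
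\begin{equation}\label{eq:hell}
d_H^2\le Cmnh^d\ell^d\kappa^2\delta^2\qquad\text{if }n\ell^d\le c_1 .
\end{equation}
The constant $c_1$ does not depend on $\kappa$ or $\delta$. Below, $c_2>0$ is a sufficiently small constant chosen after $c_1$.

\subsection{Completion of the proofs}
Write $\cR$ for the minimax risk. In the laws above, a function that vanishes outside the window and is bounded by $[x]_h/2^d$ has $\|\cdot\|_q$ norm at most $x$. We use this fact to check the error bounds.

\paragraph{Step 1: the oracle term.}
Take $h=m^{-1/(2s+d)}/4$. Compare $P^0$ with the law given by $F=r=1$ and $u=c_2h^s\sigma$. Both belong to the model, because $u=\bar u$ and $|u|\le\varepsilon_m\le b$. By \eqref{eq:lr}, the squared Hellinger distance between the samples is at most $nE_{P^0}(L-1)^2\le Cc_2^2mh^{2s+d}\le1/4$. Thus $\cR\gtrsim\varepsilon_m$. It follows that, for every $h$,
\begin{equation}\label{eq:step1}
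\cR\gtrsim\min\{h^s,(mh^d)^{-1/2}\}.
\end{equation}

\paragraph{Step 2: the product within levels of $V$.}
Fix $h\le1/4$, and suppose that $\epsilon=\min\{h^s,[a_0]_h[b_0]_h\}$ is positive. Use Family II with $\kappa=c_2[a_0]_h$ and $\delta=c_2\epsilon/[a_0]_h$. Then $\|r-1\|_q\le a_0$ and $\|u\|_q\le b_0$, which imply all four error bounds. Since $\kappa\delta\le c_2^2h^s$, we have $\theta\in\cH^s(M)$. Assumption~\ref{ass:model}.III holds for every $\ell$, because $F=1$. Taking $\ell$ small enough in \eqref{eq:hell} proves $\cR\gtrsim\epsilon$.

\paragraph{Step 3: the remaining term.}
Fix $h\le1/4$ and let
\[
\epsilon=\min\{h^s,\ [a_0]_h,\ [a]_h[b]_h,\ \rho(h)\}.
\]
If $mh^d\epsilon^2<1$, then $\cR\gtrsim\epsilon$ by \eqref{eq:step1}. Otherwise use Family I with
\[
\ell^d=\frac{c_1}{mnh^d\epsilon^2},\qquad\kappa=c_2[a]_h,\qquad\delta=\frac{c_2\epsilon}{[a]_h}.
\]
We have $n\ell^d\le c_1$. Also $nh^d\ge mh^d\epsilon^2\ge1$, so $\ell\le h$.

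The inequality $\epsilon\le\rho(h)$ is equivalent to $\epsilon/[a]_h\le c_1^{-\beta/d}\ell^\beta$. Hence $\delta\zeta\in\cH^\beta(1)$ when $\beta>0$. Assumption~\ref{ass:model}.III follows from
\[
f(v)E\{g(W)\mid V=v\}=\int g\,dQ+\delta\zeta(v)\int g\phi\,dQ .
\]
Since $\kappa\delta=c_2^2\epsilon\le c_2^2h^s$, we have $\theta\in\cH^s(M)$. By the definition of the family and \eqref{eq:famI},
\[
|r-1|\le Cc_2[a]_h,\qquad|r-\bar r|\le Cc_2^2[a_0]_h,\qquad|u|\le Cc_2[b]_h,\qquad u-\bar u=0 .
\]
These functions vanish outside the window, so all four error bounds hold. Finally, \eqref{eq:hell} gives $d_H^2\le Cc_1c_2^4\le1/4$. Thus $\cR\gtrsim\epsilon$.

\paragraph{Step 4: choice of bandwidth.}
Put $\Phi(h)=(mh^d)^{-1/2}+\Delta(h)$. Steps 1--3 show that $\cR\gtrsim\min\{h^s,\Phi(h)\}$ for every $h\le1/4$. The function $\Phi$ is continuous and decreasing, and diverges at zero. If $\Phi(h)=h^s$ for some $h\le1/4$, that value of $h$ proves the lower bound. Otherwise $\cR\gtrsim4^{-s}$, while the infimum in the theorem is at most a constant.

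For $q=\infty$ and $a,b\le1$, the brackets may be removed. The function $h^s$ meets $(mh^d)^{-1/2}$ at height $\varepsilon_m$. When $a,\beta>0$, it meets $\rho(h)$ at height $\{a^{d/\beta}/(mn)\}^{1/(2+\nu)}$. The other terms do not depend on $h$. All these heights are at most one, so the restriction $h\le1/4$ affects only constants. This proves \eqref{eq:rate}.

For Corollary~\ref{cor:wen}, the first two terms of the infimum are $O(n^{-2/5})$ only if $h\asymp n^{-1/5}$. Changing $h$ by a constant factor changes $\Delta(h)$ by at most a constant factor. The risk is therefore $O(n^{-2/5})$ if and only if $\Delta(n^{-1/5})=O(n^{-2/5})$. At this bandwidth, $[x]_h=n^{1/10}x$ for all four error bounds, and $\rho(h)=O(n^{-2/5})$ is equivalent to $[a]_h=O(n^{\beta-2/5})$. Substitution gives the stated conditions. \qed

\section{Proof of Theorem~\ref{thm:dr}}\label{app:dr}
\subsection{Upper bounds}
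Let $\beta>0$. Given a target rate $\epsilon\in[\varepsilon_m,2]$, take $h=c\epsilon^{1/s}$ and $\ell=c\epsilon^{1/\beta}$, with $c$ small enough for Theorem~\ref{thm:upper}. Then $h^s+(mh^d)^{-1/2}+\ell^\beta\lesssim\epsilon$.

On each of $\cM_1$, $\cM_2$ and $\cM_3$ we may take $a_0b_0=0$. With $\epsilon=\varepsilon_m+(mn)^{-1/(2+\nu)}$, Theorem~\ref{thm:upper} bounds the risk of $\hat\theta_E$ by $C\epsilon$. It remains to attain
\[
\epsilon=\varepsilon_m+n^{-2/(4+\nu)}
\]
on $\cM_1\cup\cM_2$. For this choice, $(n^2h^d\ell^d)^{-1/2}\lesssim\epsilon^2$.

Split the sample in half. On the first half, regress $\hat\tau(X)$ on $z(V)$ with weights $K_h(V)$. Let $\hat t$ be the fitted polynomial truncated to $[-1,1]$, or zero if the regression is singular. Define
\[
\Gamma^2=\int K_h(t-\hat t)^2f^2\,dv .
\]
On $\cM_2$ we have $t=\theta$. The argument for \eqref{eq:path}, applied to the whole coefficient vector, gives
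\begin{equation}\label{eq:gamma}
E\Gamma\lesssim h^s+(nh^d)^{-1/2}\lesssim\epsilon\qquad\text{on }\cM_2 .
\end{equation}

Now condition on the first half, and compute three statistics from the second. The first is $\hat\theta_T$. The second, $\hat\theta_H$, is defined like $\hat\theta_T$ but with residual $R(D-z^\top\vartheta)+(1-R)\{\hat\tau(X)-\hat t(V)\}$. On either model $\Cov(r,u\mid V)=0$, so the bias in \eqref{eq:identity} is $(1-\bar r)(t-\hat t)$. By \eqref{eq:path} and the variance bound in Appendix~\ref{app:upper}, there are a constant $C_1$ and a random variable $Z\ge0$ with
\begin{equation}\label{eq:H}
|\hat\theta_H-\theta(0)|\le C_1\Gamma+Z,\qquad EZ\lesssim\epsilon .
\end{equation}

The third statistic estimates $\Gamma^2$, in the manner of \citet{bickel}. Let $\hat U$ be the average over ordered pairs of
\[
\psi=K_h(V_1)J_\ell(V_2-V_1)\{\hat\tau(V_1,W_1)-\hat t(V_1)\}\{\hat\tau(V_1,W_2)-\hat t(V_1)\}.
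\]
By \eqref{eq:approx}, $E\hat U=E\{K_h(t-\hat t)(t_\ell-f_\ell\hat t)\}=\Gamma^2+O(\Gamma\ell^\beta)$. Also
\begin{align*}
|E(\psi\mid O_1)|&\le CK_h(V_1)\{|t-\hat t|(V_1)+\ell^\beta\},\\
|E(\psi\mid O_2)|&\le C\int K_h(v)\,|t-\hat t|(v)\,|J_\ell(V_2-v)|\,dv .
\end{align*}
Both have second moment at most $Ch^{-d}(\Gamma^2+\ell^{2\beta})$, and $E\psi^2\le Ch^{-d}\ell^{-d}$. Formula \eqref{eq:hoeffding} gives $E|\hat U-\Gamma^2|\lesssim\Gamma\epsilon+\epsilon^2$.

Put $\hat\Gamma=\max(\hat U,0)^{1/2}$. If $\Gamma\ge\epsilon$, use $|\hat\Gamma-\Gamma|\le|\hat U-\Gamma^2|/\Gamma$. Otherwise use $|\hat\Gamma-\Gamma|\le|\hat U-\Gamma^2|^{1/2}$. In both cases $E|\hat\Gamma-\Gamma|\lesssim\epsilon$.

Let $\hat\theta$ be the point of $[\hat\theta_H-C_1\hat\Gamma,\hat\theta_H+C_1\hat\Gamma]$ nearest to $\hat\theta_T$. This is a limited translation rule in the spirit of \citet{efron}. On $\cM_2$, its error is at most $C_1\Gamma+Z+C_1\hat\Gamma$, which has expectation $O(\epsilon)$ by \eqref{eq:gamma}. On $\cM_1$, we use the fact that projection onto an interval does not increase distances. Together with \eqref{eq:H}, this gives
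\[
|\hat\theta-\theta(0)|\le|\hat\theta_T-\theta(0)|+Z+C_1|\hat\Gamma-\Gamma| .
\]
The right side has expectation $O(\epsilon)$, by Theorem~\ref{thm:upper} with $a_0=0$.

\subsection{Lower bounds}
Formula \eqref{eq:rate} with $a=a_0=b=1$ and $b_0=0$ gives the lower bound in \eqref{eq:dr13}. The laws in Step 1 of Appendix~\ref{app:lower} belong to $\cM_1$, so $\cR(\cM_1\cup\cM_2)\gtrsim\varepsilon_m$. For the remaining term, compare
\[
F=1+\delta\zeta\phi,\qquad r=1+\frac{\kappa\zeta}k,\qquad
u=-\delta k\zeta+\kappa\delta\sigma+\delta^2\Big(k\sigma-\frac{\kappa^2\sigma^2}k\Big)\frac\phi F
\]
with
\[
F'=1,\qquad r'=1+\frac{\kappa\zeta}k+\frac{\kappa\delta\sigma\phi}k,\qquad u'=0 .
\]
The first law has $r=\bar r$ and $\theta=t_0+\kappa\delta\sigma$. The second has $u'=0$ and $\theta=t_0$.

By \eqref{eq:field}, $E_\lambda F=F'$ and $E_\lambda G=E_\lambda G'=1+\kappa\delta\sigma\phi/k$. Moreover,
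\[
E_\lambda\{G(-\delta k\zeta+\kappa\delta\sigma)\}=-\delta^2(k\sigma-\kappa^2\sigma^2/k)\phi .
\]
The last term of $u$ cancels this quantity, because $E_\lambda(G/F)=1$. Thus $E_\lambda H=0=H'$, and $\Lambda_1=\Lambda_1'$.

The two families coincide at $\delta=0$. Both likelihood ratios are polynomials in $\delta$ of bounded degree with bounded coefficients. Hence $|\Lambda_N-\Lambda_N'|\le C^N\delta$, which suffices when some $S_i=1$.

If all $S_i=0$, then \eqref{eq:lr} shows that $L-1-\delta\zeta\phi$ and $L'-1$ have coefficients of order $\pi$. Since $E_\lambda\zeta=0$, the derivatives of $\Lambda_N$ and $\Lambda_N'$ at $\delta=0$ are bounded by $C^N\pi$. Their second derivatives are bounded by $C^N$. In this case $|\Lambda_N-\Lambda_N'|\le C^N(\pi\delta+\delta^2)$. Lemma~\ref{lem:compare} therefore applies with $\epsilon_1=\delta$ and $\epsilon_2=\delta^2$:
\begin{equation}\label{eq:hell2}
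d_H^2\le Ch^d\ell^d(mn\delta^2+n^2\delta^4)\qquad\text{if }n\ell^d\le c_1 .
\end{equation}

If $\beta=0$, take $h=1/4$, $\kappa=\delta=c_2$ and $\ell$ small enough. The families lie in $\cM_1$ and $\cM_2$, and their values of $\theta(0)$ differ by $c_2^2$. This proves the first assertion.

If $\beta>0$, let $\epsilon$ be the minimum in \eqref{eq:dr12}. We may assume $\epsilon\ge\varepsilon_m$. Take
\[
h=\epsilon^{1/s}/4,\qquad\ell=c_1\epsilon^{1/\beta},\qquad\kappa=c_2,\qquad\delta=c_2\epsilon .
\]
From $mn\epsilon^{2+\nu}\le1\le m\epsilon^{2+d/s}$ we obtain $n\epsilon^{d/\beta}\le1\le n\epsilon^{d/s}$. Hence $n\ell^d\le c_1$ and $\ell\le h$. For small $c_2$, we have $\delta\zeta\in\cH^\beta(1)$ and $\kappa\delta\sigma\in\cH^s(M/2)$, so the families lie in $\cM_1$ and $\cM_2$. By \eqref{eq:hell2},
\[
d_H^2\le Cc_2^2(mn\epsilon^{2+\nu}+n^2\epsilon^{4+\nu})\le1/4 .
\]
The values of $\theta(0)$ differ by $c_2^2\epsilon$, which completes the proof. \qed

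\section{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}
Condition I implies $h\to0$ and $nh^d\to\infty$. Let $\hat\Psi,\hat\Omega$ be as in Appendix~\ref{app:upper} for the exchange estimator, and let $\tilde\Psi,\tilde\Omega$ be their counterparts for the oracle. Thus $\tilde\Psi$ is the average of $K_hz(\xi-z^\top\vartheta^*)$, and $\tilde\Psi=O_p\{(nh^d)^{-1/2}\}$. Truncation is inactive with probability tending to one for any consistent solution, because $|\theta(0)|<1$. It suffices to prove
\begin{equation}\label{eq:goal}
\hat\Omega=c_nf(0)\tilde\Omega+o_p(1),\qquad\hat\Psi=c_nf(0)\tilde\Psi+o_p\{(nh^d)^{-1/2}\}.
\end{equation}

Condition III and \eqref{eq:approx} give $E\{K_h|\bar rf_\ell-c_nf(0)|\}\to0$. With the variance bounds of Appendix~\ref{app:upper}, this proves the first relation. With \eqref{eq:biasE}, it also gives
\[
|E\hat\Psi-c_nf(0)E\tilde\Psi|\le o(h^s)+Ch^{-d}\|r-\bar r\|_2\|u-\bar u\|_2+C\ell^\beta=o\{(nh^d)^{-1/2}\}.
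\]

It remains to compare the centered statistics. Put $\tau_0=\tau(0,\cdot)$, $\theta_0=\theta(0)$ and $R^o=c_nS/p$. Let $\psi$ be the pair kernel of $\hat\Psi$, and define
\[
\psi^o=K_h(V_1)z(V_1)J_\ell(V_2-V_1)\big[R_1^o(D_1^o-\theta_0)+(1-R_1^o)\{\tau_0(W_1)-\tau_0(W_2)\}\big].
\]
Write $\psi-\psi^o=K_h(V_1)z(V_1)J_\ell(V_2-V_1)\Xi$. The variable $\Xi$ is bounded because $m=n$. Since $\bar u(V_1)$ cancels from $\hat\tau(V_1,W_1)-\hat\tau(V_1,W_2)$, on the window we have
\[
|\Xi|\lesssim o(1)+|r(X_1)-c_n|+|\hat\mu-\mu|(X_1)+\sum_{j=1}^2\big\{|u-\bar u|(V_1,W_j)+|\tau(V_1,W_j)-\tau_0(W_j)|\big\}.
\]

Assumption~\ref{ass:model} makes the law of $W$ given $V=v$ uniformly continuous in total variation. In the terms involving $u$, we may therefore replace the conditional law of $W_2$ by that of $W_1$, at a cost of $o(1)$. In the terms involving $\tau_0$, we may replace both laws by the law at $v=0$ and use dominated convergence. Conditions II and III then give $E(K_h|J_\ell|\Xi^2)\to0$.

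For $j=1,2$, we have $E(K_h|J_\ell|\mid O_j)\le Ch^{-d}$. By the Cauchy--Schwarz inequality, $E|E(\psi-\psi^o\mid O_j)|^2=o(h^{-d})$. The degenerate term in Hoeffding's decomposition of $\hat\Psi$ has variance $O\{(n^2h^d\ell^d)^{-1}\}=o\{(nh^d)^{-1}\}$. Only the two projections of $\psi^o$ remain.

Use the total variation continuity above, the uniform continuity of $K$, and $\ell/h\to0$. Up to terms that are $o(h^{-d})$ and vanish outside $[-2h,2h]^d$, the two projections, evaluated at $O$, are
\[
f(0)K_hz\big[R^o(D^o-\theta_0)+(1-R^o)(\tau_0-\theta_0)\big]
\quad\text{and}\quad
-f(0)K_hz\,(1-c_n)(\tau_0-\theta_0).
\]
Their sum is $c_nf(0)K_hz\{S(D^o-\tau_0)/p+\tau_0-\theta_0\}$. This differs from $c_nf(0)K_hz(\xi-z^\top\vartheta^*)$ by a term with second moment $o(h^{-d})$. The centered average of that term is $o_p\{(nh^d)^{-1/2}\}$, which proves \eqref{eq:goal}. \qed

\end{document}
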